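\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\title{Short Proofs for Overlap-oriented Node Pruning\\ in Chance-constrained Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study node pruning for chance-constrained programs whose right-hand side takes finitely many values.
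Lv, Chen, Dai, and Tong removed the overlap between branch-and-cut subproblems with if-then constraints, characterized the nodes at which the resulting scenario constraints are consistent, and proved that recognizing these nodes is strongly NP-complete.
In this paper, we give simpler proofs of both theorems in full generality.
We first replace the continuous and binary variables by a single set of scenarios.
The characterization then follows from the fact that a maximum lies below a number exactly when all of its terms do, with no perturbation and no case analysis.
The hardness follows because, for the incidence vectors of a graph, the scenario sets in question are the stable sets.
\end{abstract}

\section{Introduction}\label{sect:intro}

A chance-constrained program with random right-hand side has the form
\begin{equation}\label{ccp}\tag{CCP}
\min\left\{c^\top x \,:\, \mathbb{P}\{Tx\ge \xi\}\ge 1-\epsilon,~x\in\X\right\},
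\end{equation}
with data $c\in\R^d$, $T\in\R^{m\times d}$, $\epsilon\in(0,1)$, and a polyhedron $\X\subseteq\R^d$.
Suppose that $\xi$ is given by scenarios $\xi^1,\ldots,\xi^n\in\R^m_+$ whose probabilities $p_1,\ldots,p_n\ge0$ sum to one.
The usual mixed integer linear programming (MILP) formulation \cite{Ruszczynski2002,Luedtke2010} minimizes $c^\top x$ subject to
\begin{align}
& Tx=v,~x\in\X, \label{c:x}\\
& v\ge \xi^i(1-z_i),~\forall~i\in[n], \label{c:bigM}\\
& \sum_{i=1}^n p_iz_i\le\epsilon, \label{c:knap}\\
& v\in\R^m_+,~z\in\{0,1\}^n. \label{c:dom}
\end{align}

Lv et al.~\cite{Lv2024} added the if-then constraints
\begin{equation}\label{c:if}
z_i=1~\Rightarrow~v\ngeq\xi^i,~\forall~i\in[n].
\end{equation}
These make $z$ a function of $x$, so two nodes of the search tree that fix some $z_j$ differently have no $x$ in common.
This is their no-overlap theorem, whose proof is already immediate.
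Their main theorems concern the set
\begin{equation*}
\CC(\CN_0,\CN_1)=\left\{(v,z)\,:\,\eqref{c:bigM}\text{--}\eqref{c:if},~z_i=0~\forall~i\in\CN_0,~z_i=1~\forall~i\in\CN_1\right\}
\end{equation*}
attached to a node that fixes $z$ to zero on $\CN_0$ and to one on $\CN_1$.
The node can be pruned if this set is empty.
They gave an exact criterion for nonemptiness \cite[Theorem~4.1]{Lv2024}, expressed it as a binary linear system, and showed that the feasibility problem for this system is strongly NP-complete \cite[Theorem~4.5]{Lv2024}.\footnote{Statement numbers vary between versions of \cite{Lv2024}. Each result reproved here is restated in full.}
We are not aware of other proofs of these two theorems.

Several earlier ideas are close to the ones used below.
Pr\'ekopa~\cite{Prekopa1990} and Dentcheva et al.~\cite{Dentcheva2000} described \eqref{ccp} by its $(1-\epsilon)$-efficient points, the minimal vectors $v$ with $\mathbb{P}\{v\ge\xi\}\ge1-\epsilon$.
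Lowering $v$ to the maximum of the scenarios that it covers is a standard step in that setting.
Van Dessel and Glineur~\cite{VanDessel2025} used scenario sets and their convex hulls to presolve quasi-convex chance constraints.
In data analysis, Eckstein et al.~\cite{Eckstein2002} proved the hardness of the maximum box problem, which asks for a box that covers the most points of one set and no point of another.
The problem in Lemma~\ref{lem:adm} below is a one-sided, weighted variant of theirs.

Our aim is to show that both theorems of \cite{Lv2024} take only a few lines once a node is described by scenario sets.

\subsection{Contributions and outline}

The theorems are due to Lv et al.; the contribution lies in the proofs, which rest on one elementary lemma.
\begin{itemize}
\item \emph{The pruning criterion.}
The proof in \cite{Lv2024} prescribes $z$ and builds a large vector $v$, treating two kinds of coordinates and using a small perturbation $\delta>0$ to keep inequalities strict.
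It then checks that $v$ and $z$ are compatible on four classes of scenarios.
We take the smallest $v$ that covers a chosen set of scenarios and read $z$ off from $v$.
Compatibility then holds by definition, and strict inequalities survive a finite maximum.
The perturbation and all of the cases disappear.
\item \emph{Strong NP-completeness.}
The proof in \cite{Lv2024} starts from set covering, computes the index sets of the binary system, specializes its four families of constraints, and projects out the auxiliary variables.
Our lemma replaces this computation by the observation that the relevant scenario sets are the stable sets of a graph.
We claim no novelty for the instance.
It is the vertex cover case of the one in \cite{Lv2024}, and to our recollection the same encoding of stable sets underlies the hardness proof in \cite{Eckstein2002}.
\end{itemize}
The only external result that we use is the NP-completeness of the stable set problem.

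Section~\ref{sect:adm} proves the lemma, and Section~\ref{sect:pruning} derives the two theorems from it.
Section~\ref{sect:dom} gives a one-step proof of a further result of \cite{Lv2024}, on dominance inequalities.
Section~\ref{sect:concl} concludes.

\subsection{Notations and assumptions}

We write $[n]=\{1,\ldots,n\}$.
Vectors are compared componentwise, so $v\ngeq u$ means that $v_k<u_k$ for some $k$.
For $\CS\subseteq[n]$, put $p(\CS)=\sum_{i\in\CS}p_i$ and let $\xi^{\CS}$ be the componentwise maximum of $\boldsymbol{0}$ and the vectors $\xi^i$, $i\in\CS$.
A node is a pair $(\CN_0,\CN_1)$ of disjoint, possibly empty, subsets of $[n]$, and $\CN_f=[n]\setminus(\CN_0\cup\CN_1)$.
A Cartesian product with no factors consists of the empty tuple.
In complexity statements, the data are rational.

\section{Admissible sets of scenarios}\label{sect:adm}

In this section, we eliminate the variables $v$ and $z$.
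Call a set $\CS\subseteq[n]$ \emph{admissible} for the node $(\CN_0,\CN_1)$ if
\begin{equation*}
\CN_0\subseteq\CS \qquad\text{and}\qquad \xi^{\CS}\ngeq\xi^j,~\forall~j\in\CN_1.
\end{equation*}
Such a set is disjoint from $\CN_1$, because $\xi^{\CS}\ge\xi^j$ for every $j\in\CS$.

\begin{Lemma}\label{lem:adm}
The set $\CC(\CN_0,\CN_1)$ is nonempty if and only if some admissible set $\CS$ has $p(\CS)\ge1-\epsilon$.
\end{Lemma}
\begin{proof}
\emph{Necessity.}
Given $(v,z)\in\CC(\CN_0,\CN_1)$, take $\CS=\{i: z_i=0\}\supseteq\CN_0$.
Then $p(\CS)\ge1-\epsilon$ by \eqref{c:knap}.
Moreover, $\xi^{\CS}\le v$ by \eqref{c:bigM} and \eqref{c:dom}, so $\CS$ is admissible by \eqref{c:if}.

\emph{Sufficiency.}
Take $v=\xi^{\CS}$, and set $z_i=0$ if $v\ge\xi^i$ and $z_i=1$ otherwise.
Then \eqref{c:bigM}, \eqref{c:dom}, and \eqref{c:if} hold by definition.
The vector $z$ equals one on $\CN_1$ by admissibility.
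It vanishes on $\CS\supseteq\CN_0$, which also gives \eqref{c:knap}.
\end{proof}

\section{Overlap-oriented node pruning}\label{sect:pruning}

We now obtain each of the two theorems by identifying the admissible sets, first for an arbitrary node and then for a node built from a graph.

\subsection{The exact criterion}

Following \cite{Lv2024}, let
\begin{equation*}
\M_j=\left\{k\in[m]\,:\,\xi^{\CN_0}_k<\xi^j_k\right\}~\text{for}~j\in\CN_1,
\qquad \CL=\prod_{j\in\CN_1}\M_j,
\end{equation*}
and for $\ell\in\CL$, let
\begin{equation*}
\CN_\ell=\left\{i\in\CN_f\,:\,\xi^i_{\ell_j}\ge\xi^j_{\ell_j}~\text{for some}~j\in\CN_1\right\}.
\end{equation*}
The condition defining $\CN_\ell$ is written there as $d_\ell(\xi^i)=0$.

\begin{Theorem}[{\cite[Theorem~4.1]{Lv2024}}]\label{thm:criterion}
The set $\CC(\CN_0,\CN_1)$ is nonempty if and only if $p(\CN_\ell\cup\CN_1)\le\epsilon$ for some $\ell\in\CL$.
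\end{Theorem}
\begin{proof}
A set $\CS$ with $\CN_0\subseteq\CS\subseteq[n]\setminus\CN_1$ is admissible exactly when there are coordinates $\ell_j\in[m]$ such that
\begin{equation}\label{eq:strict}
\xi^{\CS}_{\ell_j}<\xi^j_{\ell_j},~\forall~j\in\CN_1.
\end{equation}
As $\xi^{\CS}$ is the maximum of $\xi^{\CN_0}$ and the vectors $\xi^i$, $i\in\CS\cap\CN_f$, it satisfies \eqref{eq:strict} if and only if each of these terms does.
For $\xi^{\CN_0}$ this says $\ell\in\CL$, and for the other terms it says $\CS\cap\CN_\ell=\varnothing$.
Hence the admissible sets are precisely those with
\begin{equation}\label{eq:interval}
\CN_0\subseteq\CS\subseteq[n]\setminus(\CN_\ell\cup\CN_1)\quad\text{for some}~\ell\in\CL.
\end{equation}
For each $\ell$, the largest of them has probability $1-p(\CN_\ell\cup\CN_1)$.
Now apply Lemma~\ref{lem:adm}.
\end{proof}

\begin{Example}\label{ex:node}
The running example of {\rm\cite{Lv2024}} has $\epsilon=\frac47$ and the seven equally likely scenarios
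\begin{equation*}
(\xi^1,\ldots,\xi^7)=
\begin{pmatrix}
2&3&4&5&6&7&12\\
1&1&2&2&2&1&1\\
12&10&7&6&6&4&2
\end{pmatrix}.
\end{equation*}
At the node $(\{4\},\{5\})$, we have $\M_5=\{1\}$ and $\CN_\ell=\{6,7\}$.
By \eqref{eq:interval}, the admissible sets are those between $\{4\}$ and $\{1,2,3,4\}$.
The largest has probability $\frac47\ge1-\epsilon$ and yields the point $v=(5,2,12)^\top$, $z=(0,0,0,0,1,1,1)^\top$ of $\CC(\{4\},\{5\})$.
\end{Example}

\subsection{Strong NP-completeness}

The hardness theorem of \cite{Lv2024} is stated for the following system, where $\M_{ji}=\{k\in\M_j:\xi^i_k\ge\xi^j_k\}$:
\begin{align}
& \sum_{k\in\M_j}w_{jk}=1,~\forall~j\in\CN_1, \label{s:1}\\
& \sum_{k\in\M_{ji}}w_{jk}\le z_i,~\forall~j\in\CN_1,~i\in\CN_f, \label{s:2}\\
& \sum_{i\in\CN_f}p_iz_i\le\epsilon-p(\CN_1), \label{s:3}\\
& w_{jk}\in\{0,1\},~\forall~j\in\CN_1,~k\in\M_j,\qquad z_i\in\{0,1\},~\forall~i\in\CN_f. \label{s:4}
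\end{align}
This system is the criterion of Theorem~\ref{thm:criterion} in binary notation.

\begin{Corollary}\label{cor:system}
System \eqref{s:1}--\eqref{s:4} is feasible if and only if $\CC(\CN_0,\CN_1)$ is nonempty.
\end{Corollary}
\begin{proof}
The binary solutions $w$ of \eqref{s:1} correspond to the tuples $\ell\in\CL$, with $w_{jk}=1$ exactly when $k=\ell_j$.
Given such a $w$, constraints \eqref{s:2} say that $z$ equals one on $\CN_\ell$.
Thus \eqref{s:3} can be met if and only if $p(\CN_\ell)\le\epsilon-p(\CN_1)$, and Theorem~\ref{thm:criterion} applies.
\end{proof}

A set of vertices of a graph is \emph{stable} if it contains no edge.
We use the following classical fact \cite{Karp1972,Garey1979}: given a simple graph $G=([m],E)$ with $E\neq\varnothing$ and an integer $K\in[m]$, it is NP-complete to decide whether $G$ has a stable set of at least $K$ vertices.

\begin{Theorem}[{\cite[Theorem~4.5]{Lv2024}}]\label{thm:hard}
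Deciding the feasibility of \eqref{s:1}--\eqref{s:4}, or equivalently the nonemptiness of $\CC(\CN_0,\CN_1)$, is strongly NP-complete.
\end{Theorem}
\begin{proof}
The problem is in NP, with $(w,z)$ as a certificate.
Given $G$ and $K$, take as scenarios the incidence vectors in $\{0,1\}^m$ of the $m$ vertices and the $|E|$ edges, each with probability $1/n$, where $n=m+|E|$.
Let $\CN_0=\varnothing$, let $\CN_1$ index the edges, and let $\epsilon=1-K/n\in(0,1)$.
All numerators and denominators in this instance are at most $n$.

For a vertex set $\CS$, the vector $\xi^{\CS}$ is the incidence vector of $\CS$, so the admissible sets are exactly the stable sets of $G$.
Also, $p(\CS)\ge1-\epsilon$ means $|\CS|\ge K$.
Lemma~\ref{lem:adm} and Corollary~\ref{cor:system} complete the reduction.
\end{proof}

\begin{Remark}
Corollary~\ref{cor:system} is the feasibility form of {\rm\cite[Corollary~4.2]{Lv2024}}, which is the form needed for pruning and for Theorem~\ref{thm:hard}.
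It should not be read as an equivalence for each individual $z$.
In Example~\ref{ex:node}, the values $w_{51}=1$ and $(z_1,z_2,z_3,z_6,z_7)=(0,1,0,1,1)$ solve \eqref{s:1}--\eqref{s:4}.
However, $z_1=z_4=0$ forces $v\ge(5,2,12)^\top\ge\xi^2$, so \eqref{c:if} rules out $z_2=1$.
\end{Remark}

\section{Dominance inequalities}\label{sect:dom}

Ruszczy\'nski~\cite{Ruszczynski2002} introduced the inequalities
\begin{equation}\label{eq:dom}
z_i\le z_j\quad\text{whenever}~\xi^i\le\xi^j.
\end{equation}
Lv et al.\ showed that they do not improve the linear programming (LP) relaxation, by repairing violated inequalities one at a time and bounding the number of repairs.
In Lemma~\ref{lem:adm}, we lowered $v$ as far as the chosen scenarios allow.
Lowering $z$ as far as $v$ allows gives their result in one step.

\begin{Proposition}[{\cite[Proposition~3.3]{Lv2024}}]
The LP relaxation of \eqref{c:x}--\eqref{c:dom} has the same projection onto $(x,v)$ with and without \eqref{eq:dom}.
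In particular, the two relaxations have the same optimal value, and they share an optimal solution whenever either has one.
\end{Proposition}
\begin{proof}
Let $(x,v,z)$ be feasible for the relaxation without \eqref{eq:dom}, and put
\begin{equation*}
\hat z_i=\min\left\{t\in[0,1]\,:\,v\ge\xi^i(1-t)\right\},~\forall~i\in[n].
\end{equation*}
Then $\hat z\le z$, so $(x,v,\hat z)$ is feasible too.
If $\xi^i\le\xi^j$, every $t$ allowed for $j$ is allowed for $i$, and hence $\hat z_i\le\hat z_j$.
\end{proof}

\section{Conclusion}\label{sect:concl}

We have reproved the pruning criterion and the strong NP-completeness theorem of Lv et al.~\cite{Lv2024} under their original hypotheses.
Both follow from one observation: $\CC(\CN_0,\CN_1)$ is nonempty exactly when an admissible set of scenarios carries probability at least $1-\epsilon$.
For a general node, the admissible sets are given by \eqref{eq:interval}, which yields the criterion.
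For a node built from a graph, they are the stable sets, which yields the hardness.

\end{document}
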